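\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PiTwo}{\Pi_2^{\mathsf{p}}}
\newcommand{\SigmaTwo}{\Sigma_2^{\mathsf{p}}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Eff}{Eff}

\begin{document}

\title[Complexity of regularity in multiobjective bilevel optimization]{The complexity of regularity in the value function approach to multiobjective bilevel optimization}
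\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The value function approach to multiobjective bilevel optimization uses two regularity properties of the lower-level problem: Lipschitz-likeness of its Pareto frontier map and the generalized value function constraint qualification. We study the complexity of verifying them at a given point. Our lower-level problems have $n$ parameters, $q$ linear objectives, a bounded system of linear inequalities and $k$ jointly convex quadratic constraints of rank at most one, and they satisfy Slater's condition. For fixed $n,q,k\geq1$, we classify Lipschitz-likeness completely. It always holds if $q=1$, is decidable in polynomial time if $q=2$ and $n=1$, is $\coNP$-complete in the remaining cases with $q\leq3$, and is $\PiTwo$-complete if $q\geq4$. The constraint qualification is $\PiTwo$-complete if $q\geq5$ and $k\geq2$. Consequently, unless the polynomial hierarchy collapses, no efficiently constructible system of linear and complementarity conditions describes the coderivative of the frontier map, already for one parameter, four objectives and one quadratic constraint.
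\end{abstract}
\maketitle

\section{Introduction}
When the follower in a bilevel program pursues several objectives, the optimistic leader faces the problem
\begin{equation}\label{MUL}\tag{MUL}
\R^p_+-\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\ \ y\in S(x).
\end{equation}
Here $X\subseteq\R^n$, and $S(x)\subseteq\R^m$ is the set of Pareto efficient solutions of
\begin{equation}\label{LL}\tag{L[$x$]}
\R^q_+-\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y(x).
\end{equation}
The image map and the frontier map of \eqref{LL} are
\[
\varSigma(x):=f(x,Y(x))\qquad\text{and}\qquad\varPhi(x):=\Eff(\varSigma(x);\R^q_+).
\]
Lafhim and Zemkoho \cite{LZ} proposed to avoid scalarization by writing the condition $y\in S(x)$ as $y\in Y(x)$, $f(x,y)\in\varPhi(x)$, so that $\varPhi$ takes the place of the optimal value function.

Their analysis has two ingredients. The first is the generalized value function constraint qualification (GVFCQ), put forward as a tractable substitute for partial calmness. They derive it from a local uniform weak sharp minimum (LUWSM) condition when $\varPhi$ is Lipschitz-like. The second is an estimate of the coderivative of $\varPhi$ in terms of the data, intended to give both Lipschitz-likeness and explicit optimality conditions. For linear problems with a parameter in the right-hand side, all three properties are automatic. It is natural to ask whether they can still be recognized, and whether the coderivative can still be written down, for the simplest nonlinear convex problems.

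Derivatives and coderivatives of frontier maps have been studied under various sufficient conditions; see \cite{HMY,Tanino}. Hoff and Mehlitz \cite{HM} examined the closedness of these maps, obtained coderivative estimates for weak efficiency, and pointed out flaws in the earlier literature. As for complexity, Lipschitz-likeness of the solution map of a linear complementarity problem reduces to a P-matrix condition \cite{DR}, and recognizing P-matrices is $\coNP$-complete \cite{Coxson}. Computing the Lipschitz constant of the solution of a multiparametric quadratic program was recently shown to be APX-hard \cite{LLY}. For nonconvex functions, it is $\NP$-hard or $\coNP$-hard to test local optimality \cite{MK}, stationarity \cite{TS}, or the existence of a local minimizer \cite{AZ}. These lower bounds lie at the first level of the polynomial hierarchy. We are not aware of an earlier complexity result for the regularity of frontier maps or for the GVFCQ.

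We add $k$ convex constraints of the form $(\text{affine})^2\leq\text{affine}$ to the linear model of \cite{LZ}, and we assume boundedness and Slater's condition. In Section \ref{sec:land}, we show that one such constraint is enough to encode any positively homogeneous piecewise linear function given by a network. The frontier map is Lipschitz-like exactly when this function has no local minimizer with positive value for any value of the parameter. Section \ref{sec:lip} establishes the classification in Table \ref{tab}. The complexity rises to the second level of the polynomial hierarchy at four objectives, while a geometric argument keeps it at the first level for three. In Section \ref{sec:cq}, we prove that the GVFCQ and the LUWSM condition are $\PiTwo$-complete for fixed $q\geq5$ and $k\geq2$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $q=1$ & $q=2$ & $q=3$ & $q\geq4$\\
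\midrule
$n=1$ & always true & $\mathsf P$ & $\coNP$-complete & $\PiTwo$-complete\\
$n\geq2$ & always true & $\coNP$-complete & $\coNP$-complete & $\PiTwo$-complete\\
\bottomrule
\end{tabular}
\medskip
\caption{Deciding whether $\varPhi$ is Lipschitz-like, for the instances of Definition \ref{def:inst} with fixed $n,q,k\geq1$.}\label{tab}
\end{table}

Section \ref{sec:opt} draws the consequences for optimality conditions. For these lower-level problems and a linear upper level with fixed $p$, testing global efficiency in \eqref{MUL} belongs to $\coNP$. So, unless the polynomial hierarchy collapses, the $\PiTwo$-complete regularity properties are harder to check than global optimality itself. Under the same proviso, the coderivative of $\varPhi$ has no exact description by an efficiently constructible system of linear and complementarity conditions. Throughout, the lower level is solved in the sense of Pareto efficiency; weak efficiency is not treated.

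\section{Preliminaries}
\subsection{Tools from variational analysis}
Norms are Euclidean unless indicated otherwise, and $\mathbb B_\epsilon(z)$ is the closed ball of radius $\epsilon$ around $z$. We write $a_+:=\max\{a,0\}$ and $e:=(1,\ldots,1)$. The relations $\leq$ and $<$ between vectors are componentwise.

A map $\Upsilon$ is \emph{Lipschitz-like} around $(\bar x,\bar z)\in\gph\Upsilon$ if there are $L>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar z$ such that
\[
\Upsilon(x)\cap V\subseteq\Upsilon(x')+L\|x-x'\|\,\mathbb B_1(0)\qquad\text{for all }x,x'\in U.
\]
The limiting normal cone $N(\cdot\,;\gph\Upsilon)$ consists of the limits of Fr\'echet normals at nearby points, and the coderivative is
\[
D^*\Upsilon(\bar x,\bar z)(z^*):=\{x^*:\ (x^*,-z^*)\in N((\bar x,\bar z);\gph\Upsilon)\}.
\]
By the Mordukhovich criterion \cite{Mord}, a map with closed graph is Lipschitz-like around $(\bar x,\bar z)$ if and only if $D^*\Upsilon(\bar x,\bar z)(0)=\{0\}$.

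The GVFCQ at $(\bar x,\bar y)\in\gph S$ is the calmness at $(0,0,\bar x,\bar y)$ of the map
\[
(u,v)\mapsto\{(x,y)\in\gph Y:\ (x+u,f(x,y)+v)\in\gph\varPhi\};
\]
see \cite[Definition 3.1]{LZ}. For continuous $f$, this means that for some $L>0$,
\begin{equation}\label{gvfcq}
\dist((x,y),\gph S)\leq L\dist((x,f(x,y)),\gph\varPhi)
\end{equation}
for all $(x,y)\in\gph Y$ near $(\bar x,\bar y)$. The LUWSM condition \cite[Definition 3.2]{LZ} requires instead that, for all such $(x,y)$,
\begin{equation}\label{luwsm}
\dist(y,S(x))\leq L\dist(f(x,y),\varPhi(x)).
\end{equation}

\subsection{The class of lower-level problems}
From now on, $f(x,y)=Cy$ and
\begin{equation}\label{class}
Y(x)=\{y\in\R^m:\ Ax+By\leq d,\ \ s_j(x,y)^2\leq r_j(x,y),\ j=1,\ldots,k\},
\end{equation}
where the functions $s_j$ and $r_j$ are affine.

\begin{defn}\label{def:inst}
An \emph{instance of type} $(n,q,k)$ consists of rational data as above and a rational point $(\bar x,\bar y)$ such that
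\begin{itemize}
\item[(A1)] the polyhedron $Q:=\{(x,y):Ax+By\leq d\}$ is bounded;
\item[(A2)] some $y$ satisfies all inequalities in \eqref{class} strictly for $x=\bar x$;
\item[(A3)] $\bar y\in S(\bar x)$.
\end{itemize}
We put $\bar z:=C\bar y$. The dimension $m$ and the number of linear inequalities are arbitrary.
\end{defn}

\begin{lem}\label{lem:basic}
Every instance has the strong domination property $\varSigma(x)\subseteq\varPhi(x)+\R^q_+$ for all $x$. On some ball $U$ around $\bar x$, the map $Y$ is Lipschitz in the Hausdorff distance and $\varPhi$ is inner semicontinuous. Moreover, $\varPhi$ is Lipschitz-like around $(\bar x,\bar z)$ if and only if the same is true of
\[
\Gamma(x):=\varPhi(x)+\R e.
\]
\end{lem}
\begin{proof}
For $z\in\varSigma(x)$, any minimizer of $e^\top z'$ over the compact set $\{z'\in\varSigma(x):z'\leq z\}$ is efficient. This gives domination.

By (A2), $\mathbb B_{2\epsilon}(\bar x)\subseteq\dom Y$ for some $\epsilon>0$. Let $U:=\mathbb B_\epsilon(\bar x)$. For distinct $x,x'\in U$, the point $x'$ is a convex combination of $x$ and $x'+\epsilon(x'-x)/\|x'-x\|\in\dom Y$, with weight at most $\|x-x'\|/\epsilon$ on the latter. Since $\gph Y$ is convex and compact, $Y$ is Lipschitz on $U$, and so is $\varSigma$.

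Let $z\in\varPhi(x)$ and $x^j\to x$ in $U$. Choose points of $\varSigma(x^j)$ converging to $z$, and points of $\varPhi(x^j)$ below them. Every cluster point of the latter belongs to $\varSigma(x)$ and lies below $z$, so it equals $z$. This proves inner semicontinuity.

Finally, for $x\in U$ the line $z+\R e$ meets the boundary of $\varSigma(x)+\R^q_+$ only at
\begin{equation}\label{beta}
\beta(x,z):=z+\Big(\min_{z'\in\varSigma(x)}\max_i\,(z'_i-z_i)\Big)e.
\end{equation}
The function $\beta$ is Lipschitz on $U\times\R^q$. We have $\beta(x,z)=z$ for $z\in\varPhi(x)$, and $\Gamma(x)=\{z:\beta(x,z)\in\varPhi(x)\}$. Lipschitz-likeness therefore passes from $\Gamma$ to $\varPhi$ by applying $\beta$, and from $\varPhi$ to $\Gamma$ by translating along $e$.
\end{proof}

\begin{rem}\label{rem:easy}
If $q=1$, then $\varPhi$ is the optimal value function, which is Lipschitz on $U$. If $k=0$, every efficient solution minimizes a weighted sum with positive weights \cite{Isermann}. Solution sets of linear programs are Lipschitz in the right-hand side, uniformly in the cost vector \cite{MS}, so $\varPhi$ is again Lipschitz on $U$. For $k=0$, both \eqref{gvfcq} and \eqref{luwsm} also hold, by Hoffman's lemma \cite{Hoffman}.
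\end{rem}

The following example contains the mechanism that we shall exploit. It also shows that Theorem 4.1 in the arXiv version of \cite{LZ}, whose hypotheses hold for all our instances, needs further assumptions.

\begin{exmp}\label{ex:root}
Minimize $(h,t)$ subject to $t^2\leq h$ and $x\leq h\leq1$. For $|x|\leq1$,
\[
\varPhi(x)=\{(t^2,t):\ -1\leq t\leq-\sqrt{x_+}\}.
\]
Thus $0\in\varPhi(0)$, while $\dist(0,\varPhi(x))\geq\sqrt x$ for $x>0$. Hence $\varPhi$ is not Lipschitz-like around the origin.
\end{exmp}

\subsection{Tools from complexity theory and real algebraic geometry}
The type $(n,q,k)$ is fixed and numbers are encoded in binary. Inputs are promised to satisfy (A1)--(A3), and our reductions produce only such inputs. We write $\poly$ for a polynomial in the input length, which may change from one occurrence to the next.

The class $\PiTwo$ consists of the properties of the form ``for all $a$ there is $b$ such that a polynomial-time test succeeds'', where $a$ and $b$ are strings of polynomial length. Their negations form $\SigmaTwo$. For formulas $\chi$ in conjunctive normal form, deciding
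\begin{equation}\label{qbf}
\forall a\in\{\pm1\}^N\ \ \exists b\in\{\pm1\}^N:\ \ \chi(a,b)
\end{equation}
is $\PiTwo$-complete \cite{Wrathall}. Here $+1$ stands for true.

A first-order formula over the reals has \emph{bounded format} if the number of its variables and the degrees of its polynomials are bounded by constants. We use two standard facts; see \cite[Chapters 11, 13 and 14]{BPR}.
\begin{itemize}
\item[(R1)] Sentences of bounded format with rational coefficients can be decided in polynomial time.
\item[(R2)] Suppose a set is defined by a formula of bounded format whose coefficients have bit size $\poly$. Then it has a quantifier-free description by polynomials of bounded degree and bit size $\poly$. If it is nonempty, it contains a point whose coordinates are algebraic numbers of bounded degree and encoding length $\poly$. These bounds do not depend on the \emph{number} of polynomials in the formula.
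\end{itemize}
For a subset of $\R$, (R2) and Cauchy's root bound imply that every nonzero boundary point has modulus between $2^{-\poly}$ and $2^{\poly}$.

\section{Frontier maps and spurious local minimizers}\label{sec:land}
Let $q\geq2$. A \emph{network} with inputs $(x,u)\in\R^n\times\R^{q-2}$ is a list of rational linear forms $\ell_0,\ldots,\ell_J$. It defines
\[
w_j^*:=\ell_j(x,u,w_1^*,\ldots,w_{j-1}^*)_+\quad(j=1,\ldots,J),\qquad D(x,u):=\ell_0(x,u,w^*).
\]
The function $D$ is piecewise linear, Lipschitz and positively homogeneous. Any sequence of rational linear combinations, maxima, minima and absolute values can be converted into a network in polynomial time.

\begin{defn}
A pair $(x,u)$ is a \emph{spurious minimizer} of $D$ if $D(x,u)>0$ and $u$ is a local minimizer of $D(x,\cdot)$. For $q=2$, this simply means that $D(x)>0$.
\end{defn}

We first evaluate the network by a linear program. This follows the familiar idea of simulating a circuit by linear inequalities; cf.\ \cite{DLR}. Let the integer $K\geq1$ bound the moduli of all coefficients, put $\lambda_j:=K(1+2K)^{J-j}$, and define
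\begin{gather*}
W(x,u):=\{w\in\R^J:\ w_j\geq0,\ w_j\geq\ell_j(x,u,w_1,\ldots,w_{j-1}),\ j=1,\ldots,J\},\\
\varphi(x,u):=\lambda^\top w^*(x,u).
\end{gather*}

\begin{lem}\label{lem:pen}
For every $w\in W(x,u)$,
\[
\lambda^\top w\geq\varphi(x,u)+K\|w-w^*(x,u)\|_1\quad\text{and}\quad
\lambda^\top w+\ell_0(x,u,w)\geq\varphi(x,u)+D(x,u).
\]
\end{lem}
\begin{proof}
Put $\Delta:=w-w^*$. Then $\Delta_j\geq-K\sum_{i<j}|\Delta_i|$, and hence $\Delta_j\geq|\Delta_j|-2K\sum_{i<j}|\Delta_i|$. Multiplying by $\lambda_j$ and summing gives
\[
\lambda^\top\Delta\geq\sum_i\Big(\lambda_i-2K\sum_{j>i}\lambda_j\Big)|\Delta_i|=K\|\Delta\|_1.
\]
The second inequality follows from $|\ell_0(x,u,w)-D(x,u)|\leq K\|\Delta\|_1$.
\end{proof}

By induction on $j$, the function $w^*$ is $(1+K)^J$-Lipschitz in the $1$-norm. So $\varphi$ is $(M-1)$-Lipschitz in that norm, where $M:=\lambda_1(1+K)^J+1$. Put $w_j^\circ:=(1+K)^j$ and $\bar h:=2\lambda^\top w^\circ+2$. We associate with the network the following problem in $y=(u,w,h,t)$:
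\begin{equation}\label{gadget}
\begin{aligned}
\R^q_+-\min_y\quad&(u,\ h-Me^\top u,\ t)\\
\text{s.t.}\quad&t^2\leq h-\lambda^\top w,\qquad \lambda^\top w+\ell_0(x,u,w)\leq h,\qquad w\in W(x,u),\\
&\|(x,u)\|_\infty\leq1,\qquad \lambda^\top w\leq h\leq\bar h,\qquad |t|\leq\bar h.
\end{aligned}
\end{equation}
It can be written down in polynomial time and satisfies (A1). The point $(0,w^\circ,\bar h-1,0)$ verifies (A2) at $\bar x=0$.

\begin{thm}\label{thm:land}
The efficient solutions of \eqref{gadget} are given by
\begin{equation}\label{effset}
S(x)=\{y\in Y(x):\ w=w^*(x,u),\ \ t\leq0,\ \ h=\varphi(x,u)+t^2\}.
\end{equation}
In particular, \eqref{gadget} with $(\bar x,\bar y)=(0,0)$ is an instance of type $(n,q,1)$, and $\gph S$ and $\gph\varPhi$ are compact. Furthermore, the following are equivalent:
\begin{itemize}
\item[(i)] $\varPhi$ is Lipschitz-like around $(0,0)$;
\item[(ii)] $S$ is Lipschitz-like around $(0,0)$;
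\item[(iii)] $D$ has no spurious minimizer.
\end{itemize}
\end{thm}
\begin{proof}
Let $y\in Y(x)$. Replace $w$ by $w^*(x,u)$ and $t$ by $-\sqrt{h-\varphi(x,u)}$. By Lemma \ref{lem:pen}, the new point is feasible. The first $q-1$ objectives are unchanged, and the last one strictly decreases unless $y$ belongs to the right-hand side of \eqref{effset}.

Conversely, let $y$ belong to that set, and let $y'\in Y(x)$ satisfy $Cy'\leq Cy$. Then $u'\leq u$ and $t'\leq t\leq0$, so that
\begin{align*}
h-Me^\top u\geq h'-Me^\top u'&\geq t'^2+\varphi(x,u')-Me^\top u'\\
&\geq h-Me^\top u+(t'^2-t^2)+\|u-u'\|_1.
\end{align*}
Hence $Cy'=Cy$, which proves \eqref{effset}.

On the set \eqref{effset}, the second constraint of \eqref{gadget} reads $D(x,u)\leq t^2$, and the last line of constraints holds automatically near the origin. There, $S(x)$ and $\varPhi(x)$ are graphs of Lipschitz functions of $(x,u,t)$ over
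\[
\Theta(x):=\{(u,t):\ t\leq0,\ D(x,u)\leq t^2\}.
\]
Each of (i) and (ii) is therefore equivalent to Lipschitz-likeness of $\Theta$ around the origin.

Assume (iii). The directional derivative of $D$ at a point depends only on the signs of the values of $\ell_1,\ldots,\ell_J$ there, and it describes $D$ exactly near that point. There are finitely many sign patterns. So there is $\kappa>0$ such that, wherever $D(x,u)>0$, the function $D(x,\cdot)$ has derivative at most $-2\kappa$ in some unit direction. Given $(x,u)$ and $\gamma\geq0$, let $u'$ minimize the coercive function $(D(x,\cdot)-\gamma)_++\kappa\|\cdot-u\|$. If $D(x,u')>\gamma$, such a direction would decrease this function. Consequently,
\begin{equation}\label{eb}
D(x,u')\leq\gamma\qquad\text{and}\qquad\kappa\|u'-u\|\leq(D(x,u)-\gamma)_+.
\end{equation}
If $(u,t)\in\Theta(x')$, then \eqref{eb} with $\gamma=t^2$ gives $(u',t)\in\Theta(x)$ with $\kappa\|u'-u\|\leq|D(x,u)-D(x',u)|$. Thus $\Theta$ is Lipschitz.

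Now let $\delta:=D(x_0,u_0)>0$, where $u_0$ minimizes $D(x_0,\cdot)$ on $\mathbb B_\varrho(u_0)$ for some $\varrho>0$. Suppose that $\Theta$ is Lipschitz-like with constant $L$, and fix $\eta>0$ with $\eta(L\|x_0\|+\|u_0\|)\leq\varrho$. For $\epsilon>0$, put $\epsilon':=(1+\eta)\epsilon$. By homogeneity, $(\epsilon u_0,-\sqrt{\epsilon\delta})\in\Theta(\epsilon x_0)$. For small $\epsilon$, this point lies within $L\eta\epsilon\|x_0\|$ of some $(u,t)\in\Theta(\epsilon'x_0)$. Then $\|u/\epsilon'-u_0\|\leq\varrho$, and so $t^2\geq\epsilon'D(x_0,u/\epsilon')\geq\epsilon'\delta$. It follows that
\[
(\sqrt{1+\eta}-1)\sqrt{\epsilon\delta}\leq L\eta\epsilon\|x_0\|,
\]
which fails as $\epsilon\downarrow0$.
\end{proof}

Next, we show that spurious minimizers can encode \eqref{qbf} with only two variables $u$. We read many Boolean variables from one real variable by repeated folding. This device is well known for neural networks \cite{Telgarsky}, and one real variable also encodes many bits in the hardness result of \cite{SC} for bilevel linear programs. In our construction, the position of a candidate minimizer encodes $a$, and a descent direction from it encodes $b$.

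\begin{prop}\label{prop:net}
Let $\chi$ be a formula in conjunctive normal form. One can construct in polynomial time networks with the following properties.
\begin{itemize}
\item[(a)] For $(n,q)=(1,4)$, there is no spurious minimizer if and only if \eqref{qbf} is true. If \eqref{qbf} is false, there is a spurious minimizer $(1,u_0)$ with $D(1,u_0)=1$.
\item[(b)] For $(n,q)=(1,3)$ and for $(n,q)=(2,2)$, there is no spurious minimizer if and only if $\chi$ is unsatisfiable.
\end{itemize}
\end{prop}
\begin{proof}
Extend $\chi$ to a function $\val$ of real variables by reading negation as a change of sign, disjunction as maximum, and conjunction as minimum. If $\val>0$, the signs of the arguments satisfy $\chi$, with zeros assigned either sign. If the signs satisfy $\chi$ and all arguments have modulus at least $\frac12$, then $\val\geq\frac12$. Write $[\tau]_\rho:=\max\{-\rho,\min\{\rho,\tau\}\}$ for $\rho\geq0$. This truncation is odd and monotone, so it commutes with $\val$.

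Define the positively homogeneous map $\sigma(\theta,\rho)\in\R^N$ by
\[
\theta_0:=\theta,\qquad\sigma_i:=\theta_{i-1}-2^{N-i}\rho,\qquad\theta_i:=|\sigma_i|\qquad(i=1,\ldots,N),
\]
and let $H:=\{\frac12,\frac32,\ldots,2^N-\frac12\}$. For $\rho=1$, we record three facts.
\begin{itemize}
\item[(F1)] Each $\sigma_i$ and $\theta_i$ takes integer values at integers and is affine with slope $\pm1$ between consecutive integers. In particular, $|\sigma_i|\geq\frac12$ on $H$.
\item[(F2)] The map $\theta\mapsto\sign\sigma(\theta,1)$ is a bijection from $H$ onto $\{\pm1\}^N$.
\item[(F3)] $\dist(\theta,H)=|\theta_N-\frac12|$ for all $\theta\in\R$.
\end{itemize}
Fact (F1) follows by induction. For (F2), start from $\theta_N=\frac12$ and solve $\theta_{i-1}=2^{N-i}\pm\theta_i$ backwards with prescribed signs. This produces $2^N$ distinct points of $H$, and also shows that $\theta_N=\frac12$ on $H$. Fact (F3) now follows from (F1) on $[0,2^N]$, and from $\theta_N=1+\dist(\theta,[0,2^N])$ outside this interval.

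(a) For $u\in\R^2$, set
\begin{gather*}
\rho:=\dist(u_1,H)+|u_2|,\qquad V:=\big[\val\big(\sigma(u_1,1),\,\sigma(2^N|u_2|,\rho)\big)\big]_\rho,\\
\psi(u):=\min\{1+\rho-4V,\ 2-8\rho\}.
\end{gather*}
We determine the local minimizers of $\psi$ with positive value. If $\psi(u)>0$, then $\rho<\frac14$. Let $\alpha\in H$ be nearest to $u_1$, and put $a:=\sign\sigma(\alpha,1)$. By (F1), the entries of $\sigma(u_1,1)$ have signs $a$ and modulus greater than $\rho$. The points around $(\alpha,0)$ with $\rho<\frac14$ are parametrized by
\[
u=\big(\alpha\pm\rho(1-2^{-N}\theta),\ \pm\rho\,2^{-N}\theta\big),\qquad0\leq\theta\leq2^N,
\]
with independent signs. In these coordinates,
\begin{equation}\label{crater}
1+\rho-4V=1+\rho\,(1-4\omega_a(\theta)),\qquad\omega_a(\theta):=[\val(a,\sigma(\theta,1))]_1.
\end{equation}
If $\chi(a,\cdot)$ is unsatisfiable, then $\omega_a\leq0$. Otherwise, (F1) and (F2) give $\omega_a\geq\frac12$ at some point of $H$.

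Between consecutive integers, $\omega_a$ is formed by maxima and minima of the constants $\pm1$ and functions $\pm\theta+j$ with $j\in\mathbb Z$. Two distinct such functions can agree only on $\frac12\mathbb Z$. Hence $\omega_a$ is affine between consecutive points of $\frac12\mathbb Z$, and its values at those points lie in $\frac12\mathbb Z$. In particular, if $\omega_a(\theta)=\frac14$, then $\theta\notin\frac12\mathbb Z$ and $\omega_a$ is affine and nonconstant near $\theta$.

If $\psi(u)=2-8\rho$, we can decrease $\psi$ by increasing $|u_2|$. Otherwise, $\psi$ agrees with \eqref{crater} near $u$. If $\rho>0$, we can decrease it by varying $\rho$ when $\omega_a(\theta)\neq\frac14$, and by varying $\theta$ when $\omega_a(\theta)=\frac14$. The only remaining point is $u=(\alpha,0)$, where $\psi=1$. By \eqref{crater}, it is a local minimizer exactly when $\chi(a,\cdot)$ is unsatisfiable. In view of (F2), $\psi$ has a local minimizer with positive value if and only if \eqref{qbf} is false.

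By (F3), $\psi$ is computed from $u_1$, $u_2$ and the constant $1$ by polynomially many linear combinations, maxima, minima and absolute values. Replace this constant input by $x_+$. We obtain a network with $D(x,u)=x\psi(u/x)$ for $x>0$. For $x\leq0$, the function $D(x,\cdot)$ is positively homogeneous, so a positive value can be decreased by shrinking $u$. This proves (a).

(b) Let $N$ now be the total number of variables of $\chi$. For $(n,q)=(1,3)$, take
\[
\rho:=\dist(u,H),\qquad\psi(u):=\min\{1+[\val(\sigma(u,1))]_\rho,\ 2-8\rho\}.
\]
Where $\rho<\frac14$, the first term equals $1+\rho$ if the nearest point of $H$ encodes a satisfying assignment, and $1-\rho$ otherwise. The local minimizers with positive value are thus the points of $H$ that encode satisfying assignments. We homogenize as in (a). For $(n,q)=(2,2)$, take $D(x_1,x_2):=\val(\sigma(x_1,x_2))$, which is positive somewhere exactly when $\chi$ is satisfiable.
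\end{proof}

\section{Lipschitz-likeness of the frontier map}\label{sec:lip}
We now prove the matching upper bounds. The first step is to pass to a space of fixed dimension $\nu:=n+q+2k$. Put $\pi(x,y):=(x,Cy,s(x,y),r(x,y))$ and
\begin{gather*}
\widehat Q:=\pi(Q),\qquad\Omega:=\{(x,z,s,r)\in\R^\nu:\ s_j^2\leq r_j,\ j=1,\ldots,k\},\\
\widehat Y:=\widehat Q\cap\Omega,\qquad\widehat S:=\{(x,z,s,r)\in\widehat Y:\ z\in\varPhi(x)\}.
\end{gather*}
Then $\gph Y=Q\cap\pi^{-1}(\widehat Y)$ and $\gph S=Q\cap\pi^{-1}(\widehat S)$, and $\gph\varSigma$ is the projection of $\widehat Y$. The vertices of $\widehat Q$ have size $\poly$. So $\widehat Q$ is described by linear inequalities of size $\poly$ each \cite[Chapter 10]{Schrijver}, and we fix such a description. It may be exponentially long, but this does not affect (R2).

A \emph{certificate} $c$ consists of at most $\nu+1$ vertices and at most $\nu+1$ of these inequalities. Let $Q_c^-$ be the convex hull of the vertices and $Q_c^+$ the solution set of the inequalities. Replacing $\widehat Q$ by $Q_c^\pm$ in the description of $\varSigma$ gives maps with $\varSigma_c^-(x)\subseteq\varSigma(x)\subseteq\varSigma_c^+(x)$. Set
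\[
E_c:=\{(x,z):\ z\in\varSigma_c^-(x),\ \text{no }z'\in\varSigma_c^+(x)\text{ satisfies }z'\leq z,\ z'\neq z\}.
\]

\begin{lem}\label{lem:cert}
Every $\zeta=(x,z,s,r)\in\widehat Y$ belongs to some $Q_c^-$. If $\zeta\in\widehat S$, then $c$ can be chosen so that also $(x,z)\in E_c$. Moreover, $\gph\varPhi=\bigcup_cE_c$.
\end{lem}
\begin{proof}
The first assertion is Carath\'eodory's theorem. If $z\in\varPhi(x)$, the convex set
\[
\{(x',z',s',r')\in\Omega:\ x'=x,\ z'\leq z,\ e^\top z'<e^\top z\}
\]
is disjoint from $\widehat Q$. By Helly's theorem, it is disjoint from the solution set of at most $\nu+1$ of the inequalities describing $\widehat Q$. This gives the second assertion. The third follows because $E_c\subseteq\gph\varPhi$ for every $c$.
\end{proof}

An algorithm can guess the points and inequalities and check $Q_c^-\subseteq\widehat Q\subseteq Q_c^+$ by linear programming. Only these inclusions are needed for the soundness of the tests below. Each $E_c$ has a description of bounded format and polynomial length, so (R1) applies to it.

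\begin{prop}\label{prop:pi2}
For each fixed type, Lipschitz-likeness of $\varPhi$ around $(\bar x,\bar z)$, the GVFCQ at $(\bar x,\bar y)$ and the LUWSM condition at $(\bar x,\bar y)$ all belong to $\PiTwo$.
\end{prop}
\begin{proof}
Lipschitz-likeness means that the following holds for some $L\geq1$:
\begin{quote}
for all $x,x'\in\mathbb B_{1/L}(\bar x)$ and $z\in\varPhi(x)\cap\mathbb B_{1/L}(\bar z)$, there is $z'\in\varPhi(x')$ with $\|z-z'\|\leq L\|x-x'\|$.
\end{quote}
By Hoffman's lemma, for $(x,y)\in Q$ and $\zeta'\in\widehat Q$, the distance from $(x,y)$ to $Q\cap\pi^{-1}(\zeta')$ is at most a constant times $\|\pi(x,y)-\zeta'\|$. So $\pi$ maps neighborhoods of $(\bar x,\bar y)$ in $\gph Y$ onto neighborhoods of $\bar\zeta:=\pi(\bar x,\bar y)$ in $\widehat Y$. Also, $\dist((x,y),\gph S)$ and $\dist(\pi(x,y),\widehat S)$ agree up to constant factors on $Q$. The GVFCQ therefore means that, for some $L\geq1$,
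\begin{quote}
for all $\zeta=(x,z,s,r)\in\widehat Y\cap\mathbb B_{1/L}(\bar\zeta)$ and $(x',z')\in\gph\varPhi$, there is $\zeta'\in\widehat S$ with $\|\zeta-\zeta'\|\leq L\|(x,z)-(x',z')\|$.
\end{quote}
No closedness is needed here: if the right-hand side vanishes we take $\zeta'=\zeta$, and otherwise we enlarge $L$. The LUWSM condition has the same form, with $x'=x$ and with the first component of $\zeta'$ equal to $x$.

Each of these statements becomes weaker as $L$ grows. By (R2), if it holds for some $L$, it holds for $L_0=2^{\poly}$. If it fails for $L_0$, then (R2) provides a counterexample whose coordinates are algebraic numbers of bounded degree and size $\poly$.

By Lemma \ref{lem:cert}, the property is thus equivalent to the following. For every such algebraic tuple, with certificates establishing the hypotheses, there is a certificate $c$ for which the conclusion can be met. In the first statement, this means that it can be met with $(x',z')\in E_c$. In the other two, it means that it can be met with $\zeta'\in Q_c^-\cap\Omega$ projecting into $E_c$. By (R1), all these tests take polynomial time.
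\end{proof}

With three objectives, one quantifier can be removed. The reason is that the inefficient part of the boundary of $\varSigma(x)+\R^3_+$ is ruled over three plane curves, and a curve has only two branches at each point.

\begin{prop}\label{prop:three}
For fixed $n$, $k$ and $q\leq3$, Lipschitz-likeness of $\varPhi$ around $(\bar x,\bar z)$ belongs to $\coNP$.
\end{prop}
\begin{proof}
After adding zero objectives, we may assume that $q=3$. By Lemma \ref{lem:basic}, we may work with $\Gamma$. For $i=1,2,3$, let $z_{-i}\in\R^2$ be $z$ without its $i$th entry, and let $\vartheta_i(z)$ be the first entry of $z_{-i}$ minus the second. Note that $\vartheta_i$ is constant along $e$.

\emph{Step 1: certificates for the complement of $\gph\Gamma$.}
Let $Z_{c,i}$ be the set of all $(x,z)$ for which some $v\in z+\R e$ satisfies the following two conditions:
\begin{itemize}
\item some $z'\in\varSigma_c^-(x)$ has $z'\leq v$ and $z'_i<v_i$;
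\item no $z''\in\varSigma_c^+(x)$ has $z''_{-i}<v_{-i}$.
\end{itemize}
Such a $v$ is a dominated boundary point of $\varSigma(x)+\R^3_+$, and it is the only boundary point on its line. Hence $Z_{c,i}\cap\gph\Gamma=\emptyset$.

For $x\in U$ and $\theta\in\R$, the plane set $P_i(x):=\{z_{-i}:z\in\varSigma(x)\}+\R^2_+$ has a unique boundary point $\omega$ with $\omega_1-\omega_2=\theta$. Call $c$ \emph{$i$-good for} $(x,\theta)$ if $\varSigma_c^-(x)$ contains a solution of
\[
\min\{z'_i:\ z'\in\varSigma(x),\ z'_{-i}\leq\omega\}
\]
and no $z''\in\varSigma_c^+(x)$ has $z''_{-i}<\omega$. The theorems of Carath\'eodory and Helly show, as in Lemma \ref{lem:cert}, that an $i$-good certificate always exists.

Let $x\in U$ and $z\notin\Gamma(x)$, and let $v:=\beta(x,z)$ be as in \eqref{beta}. Since $v\notin\varPhi(x)$, there are $z'\in\varSigma(x)$ and $i$ with $z'\leq v$ and $z'_i<v_i$. No $z''\in\varSigma(x)$ has $z''_{-i}<v_{-i}$. Otherwise $(1-\epsilon)z'+\epsilon z''<v$ for small $\epsilon>0$, and $v$ would not be a boundary point. So $v_{-i}$ lies on the boundary of $P_i(x)$. It follows that $(x,z)\in Z_{c,i}$ for every $c$ that is $i$-good for $(x,\vartheta_i(z))$.

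\emph{Step 2: nine certificates suffice locally.}
Let $I\subseteq U$ be a segment. For each $i$, the sets on which the various certificates are $i$-good form a finite semialgebraic cover of the strip $I\times\R$. Take a cylindrical decomposition of the strip adapted to all these sets \cite[Chapter 5]{BPR}. Within a fiber $\{x^\circ\}\times\R$, every point has a neighborhood meeting at most three cells, namely a section and its two adjacent sectors. If $x^\circ$ lies outside a finite set $I_0\subset I$, the same holds for neighborhoods in the whole strip.

By Step 1, for all $x^\circ\in I$ and $z^\circ\in\R^3$, at most nine sets $Z_{c,i}$ cover the complement of $\gph\Gamma$ in a neighborhood of $(x^\circ,z^\circ)$ in $\{x^\circ\}\times\R^3$. If $x^\circ\notin I_0$, the neighborhood may be taken in $I\times\R^3$.

\emph{Step 3: a witness of failure.}
We claim that $\Gamma$ is not Lipschitz-like if and only if, for some certificate $c_0$ and some union $Z$ of at most nine sets $Z_{c,i}$, the following sentence is true:
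\begin{equation}\label{witness}
\begin{gathered}
\forall L\geq1\ \ \exists x,x'\in\mathbb B_{1/L}(\bar x)\ \ \exists z\in\mathbb B_{1/L}(\bar z):\\
(x,z)\in E_{c_0}+(\{0\}\times\R e)\quad\text{and}\quad\{x'\}\times\mathbb B_{L\|x-x'\|}(z)\subseteq Z.
\end{gathered}
\end{equation}
Given the certificates, (R1) decides \eqref{witness} in polynomial time, so the claim proves the proposition. Sufficiency is clear, because $Z$ is disjoint from $\gph\Gamma$.

For necessity, it is enough to find suitable certificates for each $L$ separately. Indeed, there are finitely many choices, and a triple $(x,x',z)$ that works for $L$ works for all smaller values. Fix $L\geq1$. By inner semicontinuity, $(x,z)\mapsto\dist(z,\Gamma(x))$ is upper semicontinuous. So it is less than $1/(2L)$ on $\mathbb B_\epsilon(\bar x)\times\mathbb B_\epsilon(\bar z)$, for some $\epsilon\in(0,1/(2L))$ with $\mathbb B_\epsilon(\bar x)\subseteq U$. As $\Gamma$ is not Lipschitz-like, there are $z_0\in\mathbb B_\epsilon(\bar z)$ and a segment $I\subseteq\mathbb B_\epsilon(\bar x)$ on which the semialgebraic function $g:=\dist(z_0,\Gamma(\cdot))$ is not $L$-Lipschitz.

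Suppose first that $g|_I$ is discontinuous at a point $x^\circ$. Upper semicontinuity gives $\eta>0$ and $x_j\to x^\circ$ in $I$ with $g(x_j)\leq g(x^\circ)-\eta$. In this case put $x'_j:=x^\circ$.

Suppose next that $g|_I$ is continuous. It is differentiable outside a finite set, so its derivative with respect to arc length has modulus greater than $L$ at some interior point $x^\circ\notin I_0$. In this case put $x_j:=x^\circ$, and let $x'_j\to x^\circ$ from the side on which $g$ is larger.

In both cases, $g(x'_j)-g(x_j)>L\|x_j-x'_j\|$ for large $j$. Choose $z_j\in\Gamma(x_j)$ with
\[
\|z_j-z_0\|<g(x'_j)-L\|x_j-x'_j\|.
\]
Then $z_j\in\mathbb B_{1/L}(\bar z)$, and the ball $\mathbb B_{L\|x_j-x'_j\|}(z_j)$ is disjoint from $\Gamma(x'_j)$. Along a subsequence, these balls shrink to a point $z^\circ$. Step 2 at $(x^\circ,z^\circ)$ supplies $Z$ for large $j$, and Lemma \ref{lem:cert} supplies $c_0$.
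\end{proof}

\begin{prop}\label{prop:two}
For $n=1$, $q=2$ and fixed $k$, Lipschitz-likeness of $\varPhi$ around $(\bar x,\bar z)$ can be decided in polynomial time.
\end{prop}
\begin{proof}
Assume $\bar x=0$ and put $\bar\theta:=\bar z_1-\bar z_2$. The frontier is the boundary arc joining the two lexicographic minima of $\varSigma(x)$. Therefore,
\[
\Gamma(x)=\{z:\ \theta_-(x)\leq z_1-z_2\leq\theta_+(x)\},
\]
where $\theta_\pm(x)$ are the values of $z_1-z_2$ at these minima. By Lemma \ref{lem:basic}, $\theta_-$ is upper semicontinuous and $\theta_+$ is lower semicontinuous.

The map $\Gamma$ is Lipschitz-like if and only if each of the functions $\theta_\pm$ that equals $\bar\theta$ at $0$ is Lipschitz near $0$. For sufficiency, note that an endpoint different from $\bar\theta$ at $0$ stays away from $\bar\theta$, by semicontinuity. For necessity, let, say, $\theta_-(0)=\bar\theta$. If $\liminf_{x\to0}\theta_-(x)<\bar\theta$, then for every small $\epsilon>0$ the intervals $[\theta_-(x),\theta_+(x)]$ contain $\bar\theta-\epsilon$ along a sequence $x\to0$. This contradicts Lipschitz-likeness. So $\theta_-$ is continuous at $0$, and Lipschitz-likeness gives $\theta_-(x')\leq\theta_-(x)+L|x-x'|$ near $0$.

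Next, we approximate $\theta_-(x)$ for rational $x$ with $|x|\leq2^{-\poly}$; the case of $\theta_+$ is symmetric. The largest common slack in (A2), capped at $1$, is the optimal value of a scalar problem of the form \eqref{class}. By (R2), it is at least $2^{-\poly}$. Hence $Y(x)$ contains a ball of radius $2^{-\poly}$ and lies in one of radius $2^{\poly}$. For rational $\tau$, the ellipsoid method \cite{GLS} then computes
\[
\mu(\tau):=\min\{z_1+\tau z_2:\ z\in\varSigma(x)\}
\]
in time polynomial in the data and in the number of required digits. We have $\theta_-(x)=\mu(0)-\mu'(0^+)$. By (R2), $(\mu(\tau)-\mu(0))/\tau$ is within $2^{-T}$ of $\mu'(0^+)$ as soon as $\log(1/\tau)$ exceeds a polynomial in $T$ and in the sizes of $x$ and the instance. So $\theta_-(x)$ can be computed to $T$ digits in polynomial time.

By (R2), $|\theta_-(0)-\bar\theta|$ is either zero or at least $2^{-\poly}$, so we can test whether it vanishes. Being semialgebraic in one variable, $\theta_-$ is Lipschitz near $0$ if and only if $R(x):=|\theta_-(x)-\theta_-(0)|/|x|$ is bounded near $0$. In that case, (R2) gives the bound $L_0=2^{\poly}$. It also gives $\epsilon_0=2^{-\poly}$ such that neither $\{R\leq L_0\}$ nor $\{R\leq2L_0\}$ has a boundary point with $0<|x|\leq\epsilon_0$. Thus $\max\{R(\epsilon_0),R(-\epsilon_0)\}$ is at most $L_0$ in the Lipschitz case and exceeds $2L_0$ otherwise. Approximate evaluation distinguishes the two cases.
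\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Fix $n,q,k\geq1$. For instances of type $(n,q,k)$, Lipschitz-likeness of $\varPhi$ around $(\bar x,\bar z)$
\begin{itemize}
\item[(a)] always holds if $q=1$;
\item[(b)] can be decided in polynomial time if $q=2$ and $n=1$;
\item[(c)] is $\coNP$-complete if $q=2$ and $n\geq2$, or if $q=3$;
\item[(d)] is $\PiTwo$-complete if $q\geq4$.
\end{itemize}
The hardness assertions hold already for instances in which $\gph\varPhi$ and $\gph S$ are compact.
\end{thm}
\begin{proof}
Remark \ref{rem:easy} and Propositions \ref{prop:pi2}--\ref{prop:two} give (a), (b) and the upper bounds. Theorem \ref{thm:land} and Proposition \ref{prop:net} give hardness for the types $(2,2,1)$, $(1,3,1)$ and $(1,4,1)$. For larger types, add unused parameters confined to $[-1,1]$, zero objectives, and constraints $0^2\leq1$.
\end{proof}

\begin{rem}
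The difficulty comes from vanishing weights. Suppose that every nonzero $\alpha\geq0$ for which $\bar z$ minimizes $\alpha^\top z$ over $\varSigma(\bar x)$ is strictly positive, a condition going back to \cite{Tanino}. Limits of supporting weights are supporting weights. So, for $x$ near $\bar x$, all boundary points of $\varSigma(x)+\R^q_+$ near $\bar z$ are efficient. Then $\Gamma(x)$ contains a fixed neighborhood of $\bar z$, and $\varPhi$ is Lipschitz-like by Lemma \ref{lem:basic}.
\end{rem}

\section{Generalized value function constraint qualification}\label{sec:cq}
In \cite[Theorem 3.3]{LZ}, the GVFCQ is obtained from the LUWSM condition and Lipschitz-likeness of $\varPhi$. One might hope that the latter hypothesis carries all the difficulty. The next result shows that it does not.

\begin{thm}\label{thm:cq}
Fix $n\geq1$, $q\geq5$ and $k\geq2$. For instances of type $(n,q,k)$, deciding the GVFCQ at $(\bar x,\bar y)$ is $\PiTwo$-complete, and so is deciding the LUWSM condition. Hardness holds already for lower-level problems that do not depend on $x$ near $\bar x$.
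\end{thm}
\begin{proof}
Membership is Proposition \ref{prop:pi2}. For hardness, it suffices to treat $q=5$ and $k=2$. Take the network from Proposition \ref{prop:net}(a). In \eqref{gadget}, turn the parameter into a lower-level variable $\xi$, and add a variable $v$ with the constraints
\[
v^2\leq\xi,\qquad|v|\leq2.
\]
For $y=(\xi,u,w,h,t,v)$, use the five objectives
\[
Cy:=\big(\xi,\ u_1,\ u_2,\ h-M(\xi+u_1+u_2),\ t\big).
\]
A new parameter $x$ appears only in the constraint $\|x\|_\infty\leq1$, and we suppress it. Condition (A2) follows by taking $v=0$ and a small $\xi>0$ in the earlier Slater point. The proof of \eqref{effset}, with $(\xi,u)$ in place of $u$, gives
\[
S=\{y\in Y:\ w=w^*(\xi,u),\ \ t\leq0,\ \ h=\varphi(\xi,u)+t^2\}.
\]
In particular, $S$ and $\varPhi$ are compact, $D(\xi,u)\leq t^2$ on $S$, and $\bar y:=0\in S$. As the problem does not depend on $x$ near $\bar x:=0$, conditions \eqref{gvfcq} and \eqref{luwsm} coincide.

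Suppose that \eqref{qbf} is true, so that \eqref{eb} is available. Let $y\in Y$ be near $0$, and choose $y'\in S$ with $\|Cy-Cy'\|=\delta:=\dist(Cy,\varPhi)$. The components $\xi,u,h,t$ of $y$ and $y'$ differ by $O(\delta)$. Hence $D(\xi,u)\leq t'^2+O(\delta)$. By \eqref{eb}, there is $u''=u+O(\delta)$ with $D(\xi,u'')\leq t'^2$. Since $\delta\leq\|Cy\|$ is small,
\[
y'':=\big(\xi,\ u'',\ w^*(\xi,u''),\ \varphi(\xi,u'')+t'^2,\ t',\ v\big)\in S.
\]
Lemma \ref{lem:pen} and the equality $h'=\varphi(\xi',u')+t'^2$ give
\[
K\|w-w^*(\xi,u)\|_1\leq h-t^2-\varphi(\xi,u)=O(\delta).
\]
Thus $\|y-y''\|=O(\delta)$, with constants independent of $y$, and \eqref{luwsm} holds.

Suppose that \eqref{qbf} is false. Then $D(1,u_0)=1$ and $D(1,\cdot)\geq1$ on $\mathbb B_\varrho(u_0)$, for some $u_0$ and $\varrho>0$. For small $\epsilon>0$, the set $S$ contains a point $y^\epsilon$ with $(\xi,u,t)=(\epsilon,\epsilon u_0,-\sqrt\epsilon)$. For $\eta\in(0,1)$, define $y\in Y$ by
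\begin{gather*}
\xi=(1+\eta)\epsilon,\qquad u=\epsilon u_0,\qquad t=-\sqrt\epsilon,\qquad v=\sqrt\xi,\\
w=w^*(\xi,u),\qquad h=\varphi(\xi,u)+\max\{\epsilon,D(\xi,u)\}.
\end{gather*}
Then $y\to0$ as $\epsilon\downarrow0$, and $\|Cy-Cy^\epsilon\|=O(\eta\epsilon)$. If \eqref{luwsm} held, there would be $y'\in S$ with $\|y-y'\|\leq L'\eta\epsilon$, where $L'$ is independent of $\eta$ and $\epsilon$. Fix $\eta$ so small that this forces $\xi'>0$ and $\|u'/\xi'-u_0\|\leq\varrho$. Then
\[
t'^2\geq D(\xi',u')\geq\xi'\geq v'^2.
\]
It follows that $(\sqrt{1+\eta}-1)\sqrt\epsilon=|v|-|t|\leq2L'\eta\epsilon$, which fails as $\epsilon\downarrow0$.
\end{proof}

We do not claim that the thresholds $q=5$ and $k=2$ in this theorem are minimal.

\section{Application to necessary optimality conditions}\label{sec:opt}
To put the preceding results in perspective, we first bound the complexity of the bilevel problem itself.

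\begin{prop}\label{prop:global}
Fix $p,n,q,k$, and let the lower level be an instance of type $(n,q,k)$. Let $F$ be linear and let $X\ni\bar x$ be a polyhedron, both with rational data. Deciding whether $(\bar x,\bar y)$ is globally efficient for \eqref{MUL} belongs to $\coNP$.
\end{prop}
\begin{proof}
Let $Q'\subset\R^{\nu+p}$ be the image of $Q\cap(X\times\R^m)$ under $(\pi,F)$. The point $(\bar x,\bar y)$ is not efficient exactly when some $(\zeta,\gamma)\in Q'$ satisfies
\[
\zeta=(x,z,s,r)\in\Omega,\qquad z\in\varPhi(x),\qquad\gamma\leq F(\bar x,\bar y),\qquad\gamma\neq F(\bar x,\bar y).
\]
Guess at most $\nu+p+1$ vertices of $Q'$ whose convex hull contains such a point, and a certificate $c$ with $(x,z)\in E_c$. Verify the guess by linear programming and (R1).
\end{proof}

Hence, unless the polynomial hierarchy collapses, the properties in Theorems \ref{thm:main}(d) and \ref{thm:cq} cannot be decided in polynomial time even with an oracle for this global efficiency test.

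Our last result concerns the form of the optimality conditions. By a \emph{multiplier system} we mean a Boolean combination of rational linear equations and inequalities in $x^*$ and auxiliary real variables. It \emph{describes} the set of those $x^*$ for which it is solvable. This covers Karush--Kuhn--Tucker systems at a given rational point, together with any complementarity or M-stationarity conditions on the multipliers.

\begin{thm}\label{thm:cod}
Consider instances of type $(1,4,1)$ in which $\gph\varPhi$ and $\gph S$ are compact.
\begin{itemize}
\item[(a)] Deciding whether $1\in D^*\varPhi(\bar x,\bar z)(0)$ is $\SigmaTwo$-hard.
\item[(b)] For $X=\R$ and $F(x,y)=-x$, deciding the stationarity condition
\[
0\in\nabla F(\bar x,\bar y)+N((\bar x,\bar y);\gph S)
\]
is $\SigmaTwo$-hard.
\item[(c)] Unless $\NP=\SigmaTwo$, no polynomial-time procedure produces, for every such instance, a multiplier system describing $D^*\varPhi(\bar x,\bar z)(0)$. The same holds for any upper estimate of this set that equals $\{0\}$ whenever $\varPhi$ is Lipschitz-like around $(\bar x,\bar z)$.
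\end{itemize}
\end{thm}
\begin{proof}
Use \eqref{gadget} with the network from Proposition \ref{prop:net}(a). If \eqref{qbf} is true, then $\varPhi$ and $S$ are Lipschitz-like. By the Mordukhovich criterion, $(1,0)$ is not a limiting normal to either graph at the origin.

If \eqref{qbf} is false, consider the point of either graph with $(x,u,t)=(\epsilon,\epsilon u_0,-\sqrt\epsilon)$. Nearby points of the graph satisfy $t^2\geq D(x,u)=xD(1,u/x)\geq x$. So $x-t^2$ attains a local maximum over the graph at this point, and its gradient there is a Fr\'echet normal. The only nonzero entries of the gradient are $1$ in position $x$ and $2\sqrt\epsilon$ in position $t$. Letting $\epsilon\downarrow0$ shows that $(1,0)$ is a limiting normal to both graphs at the origin. This proves (a) and (b).

A system as in (c) would be solvable with $x^*=1$ exactly when \eqref{qbf} is false. Solvability belongs to $\NP$: guess the sign of each affine expression and solve the resulting linear system. Hence $\SigmaTwo\subseteq\NP$.
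\end{proof}

The condition in (b) is the starting point of the proof of \cite[Theorem 4.4]{LZ}. Theorem \ref{thm:cod} leaves room for coderivative estimates that are not sharp, and for exact formulas under additional regularity. Unless the hierarchy collapses, however, convexity, compactness, Slater's condition and closed graphs do not together yield an exact, efficiently constructible multiplier system.

\end{document}
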